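# Sharp Hölder Exponents in a Geometric Inverse Source Problem for Stochastic Parabolic Equations with Generic Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how stably boundary data determine the supports of a drift source and a diffusion source in a stochastic parabolic equation in dimension $n\ge2$. The coefficients, the initial state and the Brownian path are known, and the potential is any bounded adapted field. Add to the multiplicative noise coefficient almost any deterministic function, in the sense of prevalence, that is continuous in time and $C^k$ in space. Then supports of bounded perimeter depend Hölder continuously on one real random variable, a weighted flux through an arbitrary boundary patch. Up to logarithms, the exponents are $2/(n+2k+5)$ for the drift support and $2/(n+2k+3)$ for the diffusion support. When the admissible region has interior points, no coefficients with $k$ bounded space derivatives allow larger exponents, even if the whole flux is observed. For generic coefficients of this regularity, we also find the minimax exponents for reconstruction from finitely many samples with Gaussian errors.

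## 1. Introduction

Recovering a shape from the boundary values of a diffusion is usually severely ill-posed, because its fine details are damped before they reach the sensor. We show that multiplicative noise can reduce this loss to an algebraic one, and we determine the best exponents that it can produce.

Let $T>0$, let $G\subset\mathbb R^n$, $n\ge2$, be a bounded $C^2$ domain with outward normal $\nu$, and let $\Gamma\subset\partial G$ be nonempty and relatively open. Fix a compact set $K\subset G$. Let $W$ be a real Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. The subscript $\mathbb F$ marks spaces of progressively measurable processes. Consider

$$
\begin{cases}
du=(\Delta u+au+\chi_{D_0})\,dt+(bu+\chi_{D_1})\,dW(t)&\text{in }(0,T)\times G,\\
u=0&\text{on }(0,T)\times\partial G,\\
u(0)=u_0\in H_0^1(G),
\end{cases}\tag{1.1}
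$$

where

$$a\in L^\infty_{\mathbb F}(0,T;L^\infty(G)),\qquad b\in L^\infty_{\mathbb F}(0,T;W^{1,\infty}(G)).\tag{1.2}$$

For $\Lambda>0$, let $\mathcal A_K(\Lambda)$ be the class of pairs $(D_0,D_1)$ of measurable subsets of $K$, each of perimeter at most $\Lambda$.

Fix a nonnegative $\psi\in C_c^\infty((0,T)\times\mathbb R^n)$ whose trace on $(0,T)\times\partial G$ is nonzero and vanishes outside $(0,T)\times\Gamma$. Our observation is the real random variable

$$\mathcal O(u)=\int_0^T\!\!\int_\Gamma\psi\,\frac{\partial u}{\partial\nu}\,d\sigma\,dt.\tag{1.3}$$

**Problem 1.1.** How stably do boundary data determine a pair in $\mathcal A_K(\Lambda)$? How accurately can the pair be reconstructed from finitely many noisy samples of $\mathcal O(u)$?

**Remark 1.2.** As in [12], the data $a,b,u_0$ are known, and two observations are compared along the same Brownian path. The $L^2(\Omega)$ norm of (1.3) is controlled by the norm of the flux in $L^2_{\mathbb F}(0,T;L^2(\Gamma))$. Our stability estimates therefore apply to the measurement used there.

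Hettlich and Rundell [4] studied the recovery of a discontinuous deterministic heat source. Li, Lü, Qian and Wang [12] introduced the two-support problem for (1.1). They proved uniqueness from the flux on $\Gamma$ when $a=a_0(t,\omega)+c(x)$, and developed a perimeter-regularized reconstruction, but gave no stability estimate. Lü and Wang [15] then obtained Lipschitz estimates for the locations of finitely many point sources in both channels. For the Carleman approach to stochastic inverse source problems, see [13, 14].

For infinite-dimensional classes of unknowns, the usual obstruction is exponential instability [17, 3]. Koch, Rüland and Salo [10] showed that in many deterministic elliptic and parabolic problems it persists for rough coefficients. Hybrid imaging avoids it by modulating the medium in a family of experiments, which yields internal data. The inverse source result of Bal and Schotland [1] is the closest precedent for our mechanism. The use of a random perturbation to obtain a Hölder inverse follows Hunt and Kaloshin [5].

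Here there is one fixed coefficient $b$ and one Brownian motion. Let $w$ be the difference of two states and $(p,q)$ a suitable adjoint pair. The martingale integrand of $\mathcal O(w)$ contains $\int_Gb\,pw\,dx$. If $b$ runs rapidly through many spatial patterns, this term samples the internal quantity $pw$. The difficulty is that $w,p,q$ all depend on $b$, and the other terms of the integrand might cancel the signal. We exclude this cancellation for all sources at once.

For an integer $k\ge1$ and $i=0,1$, set

$$\theta_i=\frac{2}{n+2k+5-2i},\qquad \alpha_i=n+k+2-i.\tag{1.4}$$

We prove the following.

1. Given any $(a,b_0)$ satisfying (1.2), take $b=b_0+\beta$ with $\beta$ in a prevalent subset of $C([0,T];C^k(\overline G))$. Then (1.3) determines $D_i$ within $\mathcal A_K(\Lambda)$ with Hölder exponent $\theta_i$, up to a logarithm (Theorems 3.2 and 3.3). No structure is imposed on $a$.
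2. If $a,b$ have $k$ bounded space derivatives and $K$ has interior points, no larger exponent is possible, even with the flux on all of $\partial G$ (Theorem 4.1). Thus coefficients with bounded space derivatives of every order never give Hölder stability on this class.
3. Suppose that $M$ independent samples of (1.3) are observed with Gaussian errors. For the coefficients in item 1, the rate $M^{-1/(2\alpha_i)+\varepsilon}$ is attainable for every $\varepsilon>0$. Under the hypotheses of item 2, no estimator has a uniform rate better than $M^{-1/(2\alpha_i)}$ (Theorem 5.1).

Since $\theta_1>\theta_0$, the diffusion support is strictly more stable than the drift support when both items 1 and 2 apply. The positive results concern generic coefficients and do not decide stability for a prescribed $b$.

Section 2 treats the forward and adjoint equations. Sections 3, 4 and 5 prove stability, optimality and the sampling rates, respectively.

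## 2. Estimates for the forward and adjoint equations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the spatial $L^2$ product and norm, and $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. For a real or $L^2$-valued process and an interval $J$, put

$$\|X\|_J^2=\mathbb E\int_J\|X(t)\|^2dt,\qquad \|X\|_{\mathbb F}=\|X\|_{(0,T)}.$$

The heat kernel of $\mathbb R^n$ is $\gamma_t$. For a cutoff $\eta$, we use $[\Delta,\eta]v=2\operatorname{div}(v\nabla\eta)-v\Delta\eta$. Constants in this section depend on $a,b$ only through the norms in (1.2).

### 2.1. The forward equation

Let $w$ solve

$$dw=(\Delta w+aw+f_0)\,dt+(bw+f_1)\,dW,\qquad w|_{\partial G}=0,\quad w(0)=0.\tag{2.1}$$

The standard energy estimate states that, for $r\ge2$,

$$\mathbb E\sup_t\|w\|^r+\mathbb E\Big(\int_0^T\|\nabla w\|^2dt\Big)^{r/2}\le C_r\,\mathbb E\Big(\int_0^T\big(\|f_0\|_{H^{-1}}^2+\|f_1\|^2\big)dt\Big)^{r/2}.\tag{2.2}$$

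For adapted sources supported in a fixed compact subset of $G$, [12, Section 2] gives

$$\|w\|_{\mathbb F}+\|\partial_\nu w\|_{L^2_{\mathbb F}(0,T;L^2(\partial G))}\le C\sum_{i=0}^1\|f_i\|_{L^2_{\mathbb F}(0,T;H^{-1}(G))}.\tag{2.3}$$

Set $\mathcal H=L^2(K)^2$, with functions extended by zero. For deterministic $f=(f_0,f_1)\in\mathcal H$, write $\mathcal Of=\mathcal O(w)$.

Let $\varphi$ solve $-\varphi_t=\Delta\varphi$, with $\varphi=\psi$ on $\partial G$ and $\varphi(T)=0$. Itô's and Green's formulas give

$$\mathcal Of=-\int_0^T\langle aw+f_0,\varphi\rangle\,dt-\int_0^T\langle bw+f_1,\varphi\rangle\,dW.\tag{2.4}$$

Indeed, for smooth sources $w$ is a strong solution [12, Section 2], and the general case follows by mollification, (2.2) and (2.3). By (2.2) and (2.4), we have $\|\mathcal Of\|_{L^r(\Omega)}\le C_r\|f\|$, and $\mathcal Of\in L^2(\Omega)$ depends continuously on $b$.

### 2.2. The adjoint equation

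For $g\in L^2_{\mathbb F}(0,T;L^2(G))$, the equation

$$dP=-(\Delta P+aP+bQ+g)\,dt+Q\,dW,\qquad P|_{\partial G}=0,\quad P(T)=0\tag{2.5}$$

has a unique weak solution [16, Chapter 4]. Here $P\in L^2_{\mathbb F}(0,T;H_0^1(G))$ has continuous paths in $L^2(G)$, and $Q\in L^2_{\mathbb F}(0,T;L^2(G))$.

**Lemma 2.1.** *If $g$ vanishes outside a time interval $J$, then for each $t$, almost surely,*

$$\|P(t)\|^2+\mathbb E_t\int_t^T\big(\|\nabla P\|^2+\|Q\|^2\big)ds\le C|J|\,\mathbb E_t\int_t^T\|g\|^2ds.$$

*If $g\ge0$, then $P\ge0$.*

*Proof.* We have

$$2\langle P,aP+bQ+g\rangle\le\big(C_0+|J|^{-1}\chi_J\big)\|P\|^2+\tfrac12\|Q\|^2+|J|\|g\|^2.$$

Apply Itô's formula to $\|P\|^2$ with the weight $\exp\int_0^t(C_0+|J|^{-1}\chi_J)\,ds$. This weight lies between $1$ and $e^{C_0T+1}$, which gives the estimate.

If $g\ge0$, use Itô's formula for $\|P^-\|^2$ (see [11]). The source has a favorable sign, and $\|\chi_{\{P<0\}}Q\|^2$ absorbs the term containing $b$. Thus $\mathbb E\|P^-(t)\|^2\le C\int_t^T\mathbb E\|P^-\|^2ds$, so $P^-=0$. ∎

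Let $(\tilde p,q)$ solve (2.5) with $g=a\varphi$, and put $p=\varphi+\tilde p$. Then

$$dp=-(\Delta p+ap+bq)\,dt+q\,dW,\qquad p|_{\partial G}=\psi,\quad p(T)=0.\tag{2.6}$$

This is the adjoint equation of [12] with boundary datum $\psi$. Lemma 2.1 gives

$$\mathbb E_t\int_t^T\|q\|^2ds\le C.\tag{2.7}$$

We use such bounds through a classical inequality from the theory of BMO martingales; compare [9].

**Lemma 2.2.** *Let $\rho\ge0$ be progressive, with $\mathbb E_t\int_t^T\rho\,ds\le c$ for all $t$. Every continuous adapted $X\ge0$ satisfies $\mathbb E\int_0^TX\rho\,dt\le c\,\mathbb E\sup_tX$.*

*Proof.* The hypothesis extends to stopping times, since Brownian martingales are continuous. Apply it at the first time when $X\ge\lambda$. This gives $\mathbb E\int_0^T\chi_{\{X\ge\lambda\}}\rho\,dt\le c\,\mathbb P(\sup X\ge\lambda)$. Integrate over $\lambda>0$. ∎

**Lemma 2.3.** *Let $\Theta$ be the integrand in the martingale representation of $\int_0^T(\langle f_0,p\rangle+\langle f_1,q\rangle)\,dt$, and set*

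$$Z=\langle w,bp+q\rangle+\langle f_1,p\rangle+\Theta.\tag{2.8}$$

*Then $\|Z\|_{\mathbb F}\le\|\mathcal Of\|_{L^2(\Omega)}$.*

*Proof.* Itô's formula for $\langle w,\tilde p\rangle$ gives

$$0=\int_0^T\big(\langle f_0,\tilde p\rangle+\langle f_1,q\rangle-\langle aw,\varphi\rangle\big)dt+\int_0^T\big(\langle bw+f_1,\tilde p\rangle+\langle w,q\rangle\big)dW.$$

Together with (2.4), this yields $-\mathcal Of=\text{constant}+\int_0^TZ\,dW$. The norm $\|p(t)\|$ is bounded by Lemma 2.1. Also $\mathbb E\int_0^T\|w\|^2\|q\|^2dt<\infty$ by (2.7) and Lemma 2.2. Hence $Z$ is square integrable, and $\|Z\|_{\mathbb F}^2$ is the variance of $\mathcal Of$. ∎

### 2.3. Interior Lipschitz regularity of the adjoint

Fix $T'\in(0,T)$ such that $\psi$ is positive somewhere on $(T',T)\times\partial G$.

**Lemma 2.4.** *We have $0\le p\le C$. For each compact $K'\subset G$ there is a deterministic $C$ such that, for every $t\le T'$, almost surely,*

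$$p(t)\ge C^{-1},\qquad|\nabla p(t)|\le C\qquad\text{a.e. in }K'.$$

*Proof.* **Step 1. Comparison.** Let $\bar a=\|a\|_\infty$. Let $\varphi_\pm$ solve $-\partial_t\varphi_\pm=\Delta\varphi_\pm\pm\bar a\varphi_\pm$ with the boundary and terminal data of $\varphi$. Both functions are bounded and nonnegative. The strong maximum principle gives $\varphi_->0$ on $[0,T']\times G$.

The pairs $(\varphi_+-p,-q)$ and $(p-\varphi_-,q)$ solve (2.5) with sources $(\bar a-a)\varphi_+$ and $(\bar a+a)\varphi_-$. Therefore $\varphi_-\le p\le\varphi_+$.

**Step 2. Freezing the noise coefficient.** Fix $t\le T'$ and $x_0$ in a small neighborhood of $K'$. Put $B_r=B_r(x_0)$ and $\mathcal Q_r=(t,t+r^2)\times B_r$. Choose $r_0$, uniformly in $t,x_0$, so that $B_{2r_0}\subset\subset G$ and $T'+r_0^2\le T$. All radii below have the form $2^{-m}r_0$.

By Girsanov's theorem, $\widetilde W=W-\int_0^\cdot b(s,x_0)\,ds$ is a Brownian motion under an equivalent probability, with expectation $\widetilde{\mathbb E}$. Then

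$$dp=-\big(\Delta p+ap+(b-b(s,x_0))q\big)ds+q\,d\widetilde W.$$

Take $\eta\in C_c^\infty(B_{2r})$ with $0\le\eta\le1$, $\eta=1$ on $B_r$ and $|\nabla\eta|\le C/r$. Apply Itô's formula to $\|\eta p\|^2$ on $(t,t+r^2)$, localizing the martingale. Since $p$ is bounded and $\langle\nabla(\eta^2p),\nabla p\rangle\ge-\|p\nabla\eta\|^2$, we obtain

$$\widetilde{\mathbb E}_t\int_{\mathcal Q_r}q^2\le Cr^n.$$

Consequently $\bar p(s)=\widetilde{\mathbb E}_t\,p(s)$ is almost surely a bounded, $L^2$-continuous solution of

$$-\partial_s\bar p-\Delta\bar p=g:=\widetilde{\mathbb E}_t\big[ap+(b-b(s,x_0))q\big]\quad\text{in }\mathcal Q_{r_0},$$

with $\bar p(t)=p(t)$. As $b$ is Lipschitz in space,

$$\int_{\mathcal Q_r}g^2\le Cr^{n+2}.\tag{2.9}$$

**Step 3. Oscillation estimate.** Let

$$v(s)=\int_s^T\gamma_{s'-s}*(g\chi_{\mathcal Q_{r_0}})(s')\,ds'.$$

The function $\bar p-v$ is backward caloric and bounded in $L^2(\mathcal Q_{r_0})$. Hence $|\nabla(\bar p-v)(t)|\le C$ on $B_{r_0/2}$.

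For $r\le r_0/2$, split $\mathcal Q_{r_0}$ into $\mathcal Q_{2r}$ and the shells $\mathcal Q_{2\varrho}\setminus\mathcal Q_\varrho$ with $\varrho\ge2r$. By (2.9), the first piece contributes at most $Cr^{n/2+2}$ to $v(t)$ in $L^2$.

For $x\in B_r$ and $(s,y)$ in a shell, $|\nabla\gamma_{s-t}(x-y)|\le C\varrho^{-n-1}$. The integral of $|g|$ over that shell is at most $C\varrho^{n+2}$. The shells thus contribute at most $C\sum\varrho\le C$ to the gradient on $B_r$. It follows that

$$\inf_{c\in\mathbb R}\int_{B_r(x_0)}|p(t)-c|^2\le Cr^{n+2}.$$

This holds almost surely for a countable dense set of centers and all our radii. Campanato's criterion [2] gives the gradient bound. ∎

## 3. Hölder stability of the source supports

Place $\overline G$ in the interior of a cube, regarded as a torus, and extend functions on $G$ by zero. Let $\Pi_N$ be the orthogonal projection onto trigonometric polynomials of degree at most $N$ in each variable. For $f\in\mathcal H$, put

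$$\tau_N(f)=\|(I-\Pi_N)f_0\|+\|(I-\Pi_N)f_1\|.$$

**Definition 3.1.** Given $K$ and $\psi$, the pair $(a,b)$ is *$k$-resolving* if there are $C,N_0$ such that

$$\|f_i\|\le C\Big((\log N)^2N^{n/2+k+2-i}\|\mathcal Of\|_{L^2(\Omega)}+\tau_N(f)\Big)\tag{3.1}$$

for $i=0,1$, all $f\in\mathcal H$ and all $N=2^j\ge N_0$.

**Theorem 3.2.** *For each integer $k\ge1$ there is a compactly supported Borel probability measure $\mu_k$ on $\mathcal X_k=C([0,T];C^k(\overline G))$, depending only on $G,T,k$, with the following property. For every $(a,b_0)$ satisfying (1.2) and every $K,\psi$ as above, the pair $(a,b_0+\beta)$ is $k$-resolving for $\mu_k$-almost every $\beta$.*

The set of these $\beta$ is a countable union of closed sets, by continuity of $\mathcal Of$ in $b$. Every translate of it has full $\mu_k$ measure, because $b_0$ is arbitrary. This is prevalence in the sense of [6]. In particular the set is dense, so $\beta$ can be arbitrarily small.

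**Theorem 3.3.** *Let $(a,b)$ be $k$-resolving and $\Lambda>0$. There is $C$ such that any two pairs $D,D'\in\mathcal A_K(\Lambda)$, with states $u,u'$, satisfy*

$$|D_i\triangle D_i'|\le C\big(\delta\log^2(e+\delta^{-1})\big)^{\theta_i},\qquad\delta=\|\mathcal O(u)-\mathcal O(u')\|_{L^2(\Omega)},\tag{3.2}$$

*for $i=0,1$. The right side is read as zero when $\delta=0$.*

**Remark 3.4.** This gives convergence rates for the functional of [12], which adds weighted perimeters to half the squared flux misfit. Suppose that the true supports have finite perimeter and the flux error is at most $\delta$. Take both weights equal to $\delta^2$. Comparison with the true pair shows that every minimizer has bounded perimeters and residual $O(\delta)$. For $k$-resolving coefficients, its errors therefore obey the bound in (3.2).

We first construct $\mu_k$, then estimate $pw$ from the observation, and finally recover the sources from $pw$.

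### 3.1. Construction of the perturbation

Put $\kappa=4(n+1)(n+k+7)$. For $j\ge1$, define

$$N=2^j,\quad d_N=(2N+1)^n,\quad L_j=d_NN^\kappa,\quad h_j=T/L_j,\quad\epsilon_j=j^{-2}N^{-k}.$$

Let $e_1,\dots,e_{d_N}$ be the real trigonometric orthonormal basis of the range of $\Pi_N$, and continue the list periodically by $e_{l+d_N}=e_l$. For $1\le l\le L_j$, set

$$J_{j,l}=((l-1)h_j,lh_j),\qquad\phi_{j,l}(t,x)=\chi_{J_{j,l}}(t)\,|\sin(\pi t/h_j)|\,e_l(x).$$

Take independent uniform signs $\xi_{j,l}$ on a separate probability space, with expectation $\mathrm E_\xi$. Define

$$\beta^\xi=\sum_{j\ge1}\epsilon_j\sum_{l=1}^{L_j}\xi_{j,l}\phi_{j,l}.\tag{3.3}$$

The $j$th term has norm at most $Cj^{-2}$ in $\mathcal X_k$. Thus $\xi\mapsto\beta^\xi$ is continuous on the compact space of sign sequences. Let $\mu_k$ be its law. Once $\xi$ is chosen, $\beta^\xi$ is a deterministic coefficient.

### 3.2. Internal data from the observation

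**Proposition 3.5.** *Let $b=b_0+\beta^\xi$. For almost every $\xi$ there is $C$ such that, for all $f\in\mathcal H$ and $N=2^j$, $j\ge1$,*

$$\|\Pi_N(pw)\|_{\mathbb F}\le CE_N,\qquad E_N:=(\log N)^2N^{n/2+k}\|\mathcal Of\|_{L^2(\Omega)}+N^{-3}\|f\|.\tag{3.4}$$

We need a form of the discrete Skorokhod isometry; compare [19]. For a quantity $X$ depending on signs $\xi_1,\dots,\xi_L$, let $X^m$ denote its value after $\xi_m$ is reversed.

**Lemma 3.6.** *For real functions $X_1,\dots,X_L$ of independent uniform signs,*

$$\mathrm E_\xi\Big(\sum_l\xi_lX_l\Big)^2\le2\,\mathrm E_\xi\Big[\Big(\sum_l|X_l-X_l^l|\Big)^2+\sum_l|X_l|^2+\sum_{l,m}|X_l-X_l^m|^2\Big].$$

*Proof.* Put $Y_l=(X_l+X_l^l)/2$, which does not depend on $\xi_l$. Replacing $X_l$ by $Y_l$ produces the first term on the right.

For $l\ne m$, write $Y_l=A+\xi_mA'$ and $Y_m=B+\xi_lB'$, where $A,A',B,B'$ depend on neither sign. Then

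$$\mathrm E_\xi(\xi_l\xi_mY_lY_m)=\mathrm E_\xi(A'B')\le\tfrac18\mathrm E_\xi\big(|Y_l-Y_l^m|^2+|Y_m-Y_m^l|^2\big).$$

Sum these inequalities, add the diagonal terms, and use Jensen's inequality to return to $X_l$. ∎

*Proof of Proposition 3.5.* Fix $j$ and all signs of the other levels, and drop $j$ from the notation. Then

$$b=b_*+\epsilon\sum_l\xi_l\phi_l,$$

where $b_*$ does not depend on $\xi_1,\dots,\xi_L$. Constants are independent of $j$ and of all signs, unless written $C(\xi)$. Split (2.8) as $Z=R+\epsilon\zeta$, where

$$\zeta=\sum_l\xi_l\langle\phi_l,pw\rangle,\qquad R=\langle w,b_*p+q\rangle+\langle f_1,p\rangle+\Theta.$$

Both processes are linear in $f$. We shall show that the bilinear form

$$\mathcal B(f,f')=\mathbb E\int_0^TR(f)\,\zeta(f')\,dt$$

has small norm on $\mathcal H\times\mathcal H$. In Steps 1–3, take $\|f\|=\|f'\|=1$.

**Step 1. Reversing one sign.** The difference $b-b^m$ is bounded and vanishes outside $J_m$. The process $w-w^m$ solves (2.1) with coefficient $b^m$ and diffusion source $(b-b^m)w$. Hence (2.2) gives

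$$\mathbb E\sup_t\|w-w^m\|^4\le Ch^2.\tag{3.5}$$

Similarly, $(p-p^m,q-q^m)$ solves (2.5) with coefficient $b^m$ and source $(b-b^m)q$. By Lemma 2.1,

$$\|(p-p^m)(t)\|^2+\mathbb E_t\int_t^T\|q-q^m\|^2ds\le Ch\,\mathbb E_t\int_{J_m\cap(t,T)}\|q\|^2ds.$$

Put $\rho=1+\|q\|^2+h^{-1}\sum_m\|q-q^m\|^2$. Summing over $m$ and using (2.7), we get

$$\sum_m\|p-p^m\|^2\le Ch,\qquad\mathbb E_t\int_t^T\rho\,ds\le C,\qquad\|q^m\|^2\le C\rho.\tag{3.6}$$

**Step 2. Sensitivity of the remainder.** Write $R-R^m=R_m'+R_m''$, with

$$
\begin{aligned}
R_m'&=\langle w-w^m,b_*p^m+q^m\rangle,\\
R_m''&=\langle w,b_*(p-p^m)+q-q^m\rangle+\langle f_1,p-p^m\rangle+\Theta-\Theta^m.
\end{aligned}
$$

Itô's isometry gives $\|\Theta-\Theta^m\|_{\mathbb F}\le C(\|p-p^m\|_{\mathbb F}+\|q-q^m\|_{\mathbb F})$. By (3.6) and Lemma 2.2,

$$\sum_m\|R_m''\|_{\mathbb F}^2\le Ch\,\mathbb E\int_0^T(1+\|w\|^2)\rho\,dt\le Ch.$$

Next, $|R_m'|^2\le C\|w-w^m\|^2\rho$, so $\|R_m'\|_{\mathbb F}^2\le Ch$ by (3.5) and Lemma 2.2. Since the intervals $J_m$ are disjoint, the same lemma also gives

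$$\sum_m\|R_m'\|_{J_m}^2\le C\,\mathbb E\max_m\sup_t\|w-w^m\|^2\le C(Lh^2)^{1/2}.$$

As $Lh=T$, we conclude that

$$\|R\|_{\mathbb F}^2+\sum_m\|R-R^m\|_{\mathbb F}^2\le C,\qquad\sum_m\|R-R^m\|_{J_m}^2\le Ch^{1/2}.\tag{3.7}$$

**Step 3. Decorrelation for fixed sources.** Let $w'$ correspond to $f'$, and set

$$U=\sum_l\langle\phi_l,pw'\rangle,\qquad X_l=\mathbb E\int_{J_l}RU\,dt.$$

Then $\mathcal B(f,f')=\sum_l\xi_lX_l$. By (3.5) and (3.6), at every time we have $\mathbb E|U|^2\le C$ and $\mathbb E|U-U^m|^2\le Ch$. Therefore

$$|X_l|\le Ch^{1/2}\|R\|_{J_l},\qquad|X_l-X_l^m|\le Ch^{1/2}\|R-R^m\|_{J_l}+Ch\|R\|_{J_l}.$$

From (3.7) and the Cauchy–Schwarz inequality,

$$\sum_l|X_l|^2+\sum_{l,m}|X_l-X_l^m|^2\le Ch,\qquad\sum_l|X_l-X_l^l|\le Ch^{1/4}.$$

Lemma 3.6 yields

$$\mathrm E_\xi|\mathcal B(f,f')|^2\le Ch^{1/2}.\tag{3.8}$$

**Step 4. Uniformity in the sources.** Lemma 2.3 and (2.3) imply

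$$|\mathcal B(f,f')|\le C\|f\|_{H^{-1}}\|f'\|_{H^{-1}}.$$

Take a grid of side $s\le1$. Let $S$ be the orthogonal projection of $\mathcal H$ onto pairs that are constant on the intersection of $K$ with each cell. Its rank is at most $Cs^{-n}$. Since $(I-S)f$ has integral zero on every cell, Poincaré's inequality gives $\|(I-S)f\|_{H^{-1}}\le Cs\|f\|$.

Apply (3.8) to all pairs from an orthonormal basis of the range of $S$. We obtain

$$\mathrm E_\xi\|\mathcal B\|\le C(s+s^{-n}h^{1/4})\le CN^{-n-k-7},$$

where we chose $s=N^{-n-k-7}$. Restoring the level index, the series $\sum_jj^2\,2^{j(n+k+6)}\|\mathcal B_j\|$ has finite expectation. Thus, for almost every $\xi$ and all $j$,

$$d_N\epsilon^{-1}\|\mathcal B\|\le C(\xi)N^{-6}.$$

The decomposition $Z=R+\epsilon\zeta$ gives $\epsilon\|\zeta\|_{\mathbb F}^2\le\|Z\|_{\mathbb F}\|\zeta\|_{\mathbb F}+\|\mathcal B\|\|f\|^2$. With Lemma 2.3, this proves

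$$d_N\|\zeta\|_{\mathbb F}^2\le d_N\epsilon^{-2}\|\mathcal Of\|_{L^2(\Omega)}^2+C(\xi)N^{-6}\|f\|^2\tag{3.9}$$

simultaneously for all $f\in\mathcal H$.

**Step 5. Passage from the samples to $\Pi_N(pw)$.** Normalize $\|f\|=1$ again. For $v=w$ and $v=\tilde p$, the equations give

$$\mathbb E\int_0^{T-s}\|v(t+s)-v(t)\|_{H^{-1}}^2dt\le Cs.$$

Interpolation with the $L^2_{\mathbb F}(0,T;H_0^1)$ bound gives $Cs^{1/2}$ for the corresponding $L^2$ increments. The same bound holds for $\varphi\in H^1(0,T;L^2(G))$. Put $V=pw$. Since $p$ is bounded and $\mathbb E\sup_t\|w\|^4\le C$, the Cauchy–Schwarz inequality yields

$$\mathbb E\int_0^{T-s}\|V(t+s)-V(t)\|_{L^1}^2dt\le Cs^{1/4}.\tag{3.10}$$

Group the intervals $J_l$ into consecutive blocks of $d_N$ intervals. Each basis function occurs once in each block. For $t$ in a block and $t'\in J_l$ in that block,

$$\langle e_l,V(t)\rangle^2\le2\langle e_l,V(t')\rangle^2+C\|V(t)-V(t')\|_{L^1}^2.$$

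Integrate in $t'$ against the probability density $2h^{-1}\sin^2(\pi t'/h)$ on $J_l$, and in $t$ over the block. Sum over $l$ and take expectations. By (3.10),

$$\|\Pi_NV\|_{\mathbb F}^2\le4d_N\|\zeta\|_{\mathbb F}^2+Cd_N(d_Nh)^{1/4}.$$

The last term is at most $CN^{n-\kappa/4}\le CN^{-6}$. Now (3.9) proves (3.4). ∎

### 3.3. Proof of the stability theorems

*Proof of Theorem 3.2.* Fix $\xi$ for which Proposition 3.5 holds, and write $\|\cdot\|_*=\|\cdot\|_{(0,T')}$.

**Step 1. Localization.** Choose $\eta_0,\eta\in C_c^\infty(G)$ with $\eta_0=1$ near $K$ and $\eta=1$ near $\operatorname{supp}\eta_0$. Put $y=\eta w$ and $v=(1-\eta_0)w$.

The process $v$ solves (2.1) with drift source $[\Delta,\eta_0]w$ and no diffusion source. The $H^{-1}$ norm of this source is at most $C\|y\|$. The energy estimate on $(0,T')$ gives $\|v\|_*+\|\nabla v\|_*\le C\|y\|_*$. Hence $\|w\|_*\le C\|y\|_*$, and on the torus

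$$dy=(\Delta y+F+f_0)\,dt+(by+f_1)\,dW,\qquad\|F\|_*\le C\|y\|_*,\tag{3.11}$$

where $F=ay-[\Delta,\eta]v$.

**Step 2. Division by the adjoint state.** For $t\le T'$, Lemma 2.4 shows that $g=\eta/p$ is bounded and Lipschitz, uniformly in $(t,\omega)$. Convolution with a Jackson kernel gives a trigonometric polynomial $g_N$, of degree at most $N$ in each variable, with $\|g-g_N\|_\infty\le C/N$.

We have $y=gV$ and $\Pi_N(g_NV)=\Pi_N(g_N\Pi_{2N}V)$. Proposition 3.5 therefore gives

$$\|\Pi_Ny\|_*\le C\big(E_N+N^{-1}\|y\|_*\big).\tag{3.12}$$

Itô's formula in (3.11) yields

$$\|\nabla y\|_*^2\le C\big(\|y\|_*^2+\|f_0\|\|y\|_*+\|f_1\|^2\big).$$

Combine these estimates with $\|y\|_*\le\|\Pi_Ny\|_*+CN^{-1}\|\nabla y\|_*$. Young's inequality and absorption give, for large $N$,

$$\|y\|_*\le C\big(E_N+N^{-2}\|f_0\|+N^{-1}\|f_1\|\big),\qquad\|\Pi_Ny\|_*\le C\big(E_N+N^{-2}\|f_1\|\big).\tag{3.13}$$

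**Step 3. Separation of the channels.** Fix a nonnegative $\lambda\in C_c^\infty(0,T')$ with integral one. Testing the expectation of (3.11), we find

$$\Pi_Nf_0=-\mathbb E\int_0^{T'}\Pi_N(\lambda'y+\lambda\Delta y+\lambda F)\,dt.$$

Thus

$$\|\Pi_Nf_0\|\le C\big(N^2\|\Pi_Ny\|_*+\|y\|_*\big).\tag{3.14}$$

Itô's formula for $\lambda\|\Pi_Ny\|^2$ gives

$$\mathbb E\int_0^{T'}\lambda\|\Pi_N(by+f_1)\|^2dt\le CN^2\|\Pi_Ny\|_*^2+C\|\Pi_Ny\|_*\big(\|F\|_*+\|\Pi_Nf_0\|\big).$$

Using (3.14), we obtain

$$\|\Pi_Nf_1\|\le C\big(N\|\Pi_Ny\|_*+\|y\|_*\big).\tag{3.15}$$

Insert (3.13) into (3.15) and (3.14), and add the high frequencies of $f$. For large $N$ we obtain, in this order,

$$\|f_1\|\le C\big(NE_N+\tau_N(f)\big),\qquad\|f\|\le C\big(N^2E_N+\tau_N(f)\big).$$

The term $N^{-1}\|f\|$ in the second inequality can be absorbed. This bounds $\|f\|$ by the right side of (3.1) with $i=0$. Substituting that bound into the term $N^{-2}\|f\|$ of the first inequality proves (3.1) for $i=1$. ∎

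*Proof of Theorem 3.3.* A set $E\subset K$ of perimeter at most $\Lambda$ satisfies $\|\chi_E(\cdot+z)-\chi_E\|^2\le\Lambda|z|$. Average over translations of length at most $1/N$ along each coordinate axis. Parseval's identity gives

$$\|(I-\Pi_N)\chi_E\|^2\le C\Lambda/N.\tag{3.16}$$

Apply (3.1) to $f_i=\chi_{D_i}-\chi_{D_i'}$. Since $n/2+k+2-i=1/\theta_i-1/2$,

$$|D_i\triangle D_i'|^{1/2}\le CN^{-1/2}\big((\log N)^2N^{1/\theta_i}\delta+1\big).$$

For small $\delta>0$, choose a dyadic $N$ comparable to $(\delta\log^2(e+\delta^{-1}))^{-\theta_i}$. For $\delta=0$, let $N\to\infty$. For the remaining $\delta$, use $|D_i\triangle D_i'|\le|K|$. ∎

## 4. Optimality of the exponents

The next result requires no genericity.

**Theorem 4.1.** *Let $k\ge1$ be an integer and $a,b\in L^\infty_{\mathbb F}(0,T;W^{k,\infty}(G))$. Suppose that $K$ has interior points, and fix $\Lambda>0$ and $i\in\{0,1\}$. There are $c,C>0$ such that, for every large $N$, some $D,D'\in\mathcal A_K(\Lambda)$ satisfy*

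$$|D_i\triangle D_i'|\ge cN^{-1},\qquad\|\partial_\nu u-\partial_\nu u'\|_{L^2_{\mathbb F}(0,T;L^2(\partial G))}\le CN^{-1/\theta_i}.$$

*Hence no Hölder estimate for $D_i$ with exponent larger than $\theta_i$ holds on $\mathcal A_K(\Lambda)$.*

If $a,b_0$ have this regularity and $K$ has interior points, Theorems 3.2, 3.3 and 4.1 show that the supremum of the valid exponents is exactly $\theta_i$ for a prevalent set of $\beta\in\mathcal X_k$. We do not determine the best logarithmic factor.

We use sources with many vanishing moments. Start with $g_0=\chi_{[0,1)}$ and define the Thue–Morse functions by $g_{m+1}(s)=g_m(2s)-g_m(2s-1)$. By induction, $g_m$ takes the values $\pm1$ on $[0,1)$ and is orthogonal to polynomials of degree less than $m$. Put

$$g(x)=g_{k+3}(x_1)\,\chi_{[0,1)^{n-1}}(x_2,\dots,x_n).$$

Then $g=\partial_1^kg^\flat$, where $g^\flat$ is bounded, supported in $[0,1]^n$, and orthogonal to polynomials of degree at most two.

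**Lemma 4.2.** *Let $a,b$ be as in Theorem 4.1. Suppose that $f_i=g(N(\cdot-x_0))$ is supported in $K$, where $N\ge1$, and that $f_{1-i}=0$. Then, uniformly in $x_0$ and $N$,*

$$\|\partial_\nu w\|_{L^2_{\mathbb F}(0,T;L^2(\partial G))}\le CN^{-\alpha_i}.$$

*Proof.* **Step 1. Reduction to the whole space.** Take $\eta\in C_c^\infty(G)$ equal to one near $K$. Multiply $a,b$ by a cutoff in $C_c^\infty(G)$ equal to one near $\operatorname{supp}\eta$. This gives coefficients $\tilde a,\tilde b$ bounded in $W^{k,\infty}(\mathbb R^n)$. Let $\tilde w$ solve (2.1) on $\mathbb R^n$ with these coefficients.

The process $w-\eta\tilde w$ has the same flux as $w$, and its only source is the drift $[\Delta,\eta]\tilde w$. By (2.3), it suffices to bound $\tilde w$ in $L^2_{\mathbb F}(0,T;L^2(\operatorname{supp}\nabla\eta))$.

Choose $\eta_0,\dots,\eta_k\in C_c^\infty(\mathbb R^n\setminus K)$, with $\eta_0=1$ on $\operatorname{supp}\nabla\eta$ and $\eta_s=1$ near $\operatorname{supp}\eta_{s-1}$. For $1\le s\le k$, the coefficients are bounded multipliers on $H^{-s}$. The energy estimate for $\eta_{s-1}\tilde w$ in the triple $H^{1-s}\subset H^{-s}\subset H^{-1-s}$ gives

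$$\|\eta_{s-1}\tilde w\|_{L^2_{\mathbb F}(0,T;H^{1-s})}\le C\|\eta_s\tilde w\|_{L^2_{\mathbb F}(0,T;H^{-s})}.$$

It remains to prove

$$\|\eta_k\tilde w\|_{L^2_{\mathbb F}(0,T;H^{-k})}\le CN^{-\alpha_i}.\tag{4.1}$$

**Step 2. Removal of $k$ derivatives.** For $0\le r\le s\le k$, put

$$\mathbf A_{rs}=(-1)^{s-r}\binom sr\partial_1^{s-r}\tilde a,$$

and set the other entries to zero. Define $\mathbf B$ in the same way from $\tilde b$. These matrices are bounded, and $\tilde a\,\partial_1^sz=\sum_r\partial_1^r(\mathbf A_{rs}z)$.

Let $\mathbf z=(z_0,\dots,z_k)$ solve

$$d\mathbf z=(\Delta\mathbf z+\mathbf A\mathbf z+\mathbf f_0)\,dt+(\mathbf B\mathbf z+\mathbf f_1)\,dW,\qquad\mathbf z(0)=0,$$

where $\mathbf f_i=(0,\dots,0,N^{-k}g^\flat(N(\cdot-x_0)))$ and $\mathbf f_{1-i}=0$. Uniqueness in $H^{-k}$ gives

$$\tilde w=\sum_{r=0}^k\partial_1^rz_r.\tag{4.2}$$

**Step 3. A pointwise bound.** Expand the mild solution in its Picard series $\mathbf z=\sum_{m\ge0}\mathbf z^{(m)}$, where $\mathbf z^{(0)}$ corresponds to $\mathbf A=\mathbf B=0$. Write $v_m(t,x)=\|\mathbf z^{(m)}(t,x)\|_{L^2(\Omega)}$.

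Taylor's formula and the vanishing moments give

$$|\gamma_s*g^\flat(x)|\le C(1+\sqrt s+|x|)^{-n-3}.$$

Integrate in time if $i=0$, and use Itô's isometry if $i=1$. After rescaling,

$$v_0(t,x)\le\Phi(x):=CN^{i-k-2}(1+N|x-x_0|)^{-n-1}.$$

In particular $\|\Phi\|_{L^1}\le CN^{-\alpha_i}$. Itô's isometry and Minkowski's inequality also give

$$v_{m+1}(t,x)^2\le C\int_0^t\big(\gamma_{t-s}*v_m(s,\cdot)\big)(x)^2\,ds.$$

Put $\mathcal I(x)=|x|^{1-n}$. For $n\ge2$,

$$\Big(\int_0^\infty\gamma_s(x)^2ds\Big)^{1/2}=c_n\mathcal I(x),\qquad\gamma_s*\mathcal I\le C\mathcal I.$$

The identity follows by scaling. For the inequality, split $\int\gamma_s(x-y)\mathcal I(y)\,dy$ at $|y|=|x|/2$, and use $\gamma_s(z)\le C|z|^{-n}$ on the inner part.

Minkowski's inequality now gives $v_1\le C\,\mathcal I*\Phi$. By induction,

$$v_{m+1}(t,x)^2\le\frac{C^{m+1}t^m}{m!}(\mathcal I*\Phi)(x)^2.$$

Therefore $\|\mathbf z(t,x)\|_{L^2(\Omega)}\le\Phi(x)+C(\mathcal I*\Phi)(x)$. At any fixed positive distance from $K$, the right side is at most $CN^{-\alpha_i}$. With (4.2), this proves (4.1). ∎

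*Proof of Theorem 4.1.* Place $L=\lfloor c_0N^{n-1}\rfloor$ disjoint cubes of side $1/N$ in $K$. Let $g^{(l)}$ be the rescaled copy of $g$ on the $l$th cube. For $\sigma\in\{-1,1\}^L$, define

$$D_i^\sigma=\bigcup_{l=1}^L\{\sigma_lg^{(l)}=1\},\qquad D_{1-i}^\sigma=\emptyset.\tag{4.3}$$

The perimeter of $D_i^\sigma$ is at most $CLN^{1-n}\le\Lambda$ if $c_0$ is small. Moreover,

$$\chi_{D_i^\sigma}-\chi_{D_i^{-\sigma}}=\sum_l\sigma_lg^{(l)},\qquad|D_i^\sigma\triangle D_i^{-\sigma}|=LN^{-n}\ge c/N.$$

Average the squared norm of the flux difference over $\sigma$. The cross terms vanish, so Lemma 4.2 bounds the average by $CLN^{-2\alpha_i}\le CN^{-2/\theta_i}$. Some $\sigma$ satisfies this bound. ∎

## 5. Reconstruction from finitely many samples

The random variable $\mathcal O(u)$ is a measurable function of the Brownian path. Suppose that we observe $M$ independent pairs $(W_m,Y_m)$, where $W_m$ is a Brownian path and

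$$Y_m=\mathcal O(u)(W_m)+\varsigma\,\omega_m.$$

Here $\varsigma>0$ is fixed, and the $\omega_m$ are standard Gaussian variables independent of the paths. Define the minimax risk

$$\mathcal R_i(M)=\inf_{\widehat D}\ \sup_{D\in\mathcal A_K(\Lambda)}\mathbb E|\widehat D\triangle D_i|,$$

where the infimum runs over all estimators based on these observations.

**Theorem 5.1.** *Let $k\ge1$ be an integer, $\Lambda>0$ and $i\in\{0,1\}$.*

1. *If $(a,b)$ is $k$-resolving, then $\mathcal R_i(M)\le C_\varepsilon M^{-1/(2\alpha_i)+\varepsilon}$ for every $\varepsilon>0$.*
2. *If $a,b\in L^\infty_{\mathbb F}(0,T;W^{k,\infty}(G))$ and $K$ has interior points, then $\mathcal R_i(M)\ge cM^{-1/(2\alpha_i)}$ for some $c>0$.*

*Proof.* **Step 1. An approximate linear inverse.** Subtract the known contribution of $u_0$. Each measurement then has the form $Y=\mathcal Of+\varsigma\omega$, with $f=(\chi_{D_0},\chi_{D_1})$. We may assume that $M$ is large. Choose a dyadic $N$ with $N^{2\alpha_i+3\varepsilon}$ comparable to $M$, and put $\ell_N=(\log N)^2N^{n/2+k+2-i}$.

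By (3.1), the linear map

$$\big(\ell_N\mathcal Of,\ (I-\Pi_N)f\big)\longmapsto\Pi_Nf_i,\qquad f\in\mathcal H,$$

is well defined and bounded uniformly in $N$. Extend it by continuity, and then by zero on the orthogonal complement of its domain. We obtain operators $A,A'$, with values in the range of $\Pi_N$, such that

$$\Pi_Nf_i=A\mathcal Of+A'(I-\Pi_N)f,\qquad\|A\|\le C\ell_N,\quad\|A'\|\le C.$$

They depend only on known data. By (3.16), the function $F=A\mathcal Of$ satisfies

$$\|F-\chi_{D_i}\|^2\le C/N.\tag{5.1}$$

Put $r_x=\sum_{l=1}^{d_N}e_l(x)A^*e_l$. This is a function of the Brownian path, and

$$F(x)=\mathbb E(r_xY),\qquad\|r_x\|_{L^2(\Omega)}\le CN^{n/2}\ell_N=C(\log N)^2N^{\alpha_i}.$$

**Step 2. Estimation and thresholding.** Let $\bar Y=Y\chi_{\{|Y|\le N^\varepsilon\}}$. All moments of $Y$ are bounded uniformly in $D$, by Section 2.1. Thus $|\mathbb E(r_x\bar Y)-F(x)|\le1/8$ for large $N$.

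We use a median of means [18]. Form $m_0=2\lceil\log N\rceil+1$ disjoint groups of $\lfloor M/m_0\rfloor$ samples. Let $\widehat F(x)$ be the median of the group averages of $r_x\bar Y$. Each average has variance at most

$$C(\log N)^5N^{2\alpha_i+2\varepsilon}/M,$$

which tends to zero. Hence it differs from its mean by more than $1/8$ with probability at most $1/16$. It follows that

$$\mathbb P\big(|\widehat F(x)-F(x)|>1/4\big)\le2^{m_0}16^{-m_0/2}\le N^{-1}.$$

Set $\widehat D=\{x\in K:\widehat F(x)>1/2\}$. A point can be misclassified only if this event occurs or $|F(x)-\chi_{D_i}(x)|\ge1/4$. By (5.1),

$$\mathbb E|\widehat D\triangle D_i|\le|K|N^{-1}+16\|F-\chi_{D_i}\|^2\le C/N.$$

This proves the first assertion.

**Step 3. The lower bound.** We apply Assouad's argument [20] to the family (4.3). If $\sigma,\sigma'$ differ only at index $l$, Lemma 4.2 bounds the Kullback–Leibler divergence between their observation laws by $C\varsigma^{-2}MN^{-2\alpha_i}$. Choose $N=\lceil C_1M^{1/(2\alpha_i)}\rceil$ with $C_1$ large. By Pinsker's inequality, the two laws have total variation distance at most $1/2$.

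The sets $D_i^\sigma$ and $D_i^{\sigma'}$ are complementary in the $l$th cube. For any estimator, the two expected errors in that cube therefore sum to at least $N^{-n}/2$. Average over $\sigma$ and sum over the cubes to obtain

$$\mathcal R_i(M)\ge\tfrac14LN^{-n}\ge cM^{-1/(2\alpha_i)}.\qquad∎$$
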